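# Configurable MDPs Are Hard Even with a Single Local Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurable Markov decision process asks for the best transition function in a given feasible set, together with an optimal policy for it. The problem is known to be NP-hard at zero cost, and results on parametric Markov chains make it complete for the existential theory of the reals, ∃ℝ. These results leave open whether the difficulty comes from spurious local optima. We show that it persists without them. For every fixed discount factor, the problem is ∃ℝ-complete on instances whose objective has *exactly one local optimum*, even with one action and a feasible set that is the convex hull of listed worlds. Over general polytopes of worlds, the value of such instances is NP-hard to approximate within an additive constant or any polynomial factor. Finally, when every local optimum is global, the problem is polynomial for mixtures of two worlds and NP-hard for mixtures of three. Four worlds suffice for hardness with a unique local optimum.

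## 1 Introduction

An agent that plans under uncertainty can sometimes alter its environment before acting in it. Configurable Markov decision processes model this by making the transition function a decision variable. Metelli, Mutti, and Restelli (2018) select it from the convex hull of finitely many worlds. Silva, Melo, and Veloso (2018) select it from a parameterized family and charge for the change. Both approaches proceed by small improving steps.

Silva et al. (2019) proved that finding the best world is NP-hard, even when changes are free. Stronger bounds follow from work on related models: the problem is hard to approximate (Wiesemann, Kuhn, and Rustem 2013) and ∃ℝ-complete (Junges et al. 2021; Suilen and Pérez 2026). None of these theorems restricts the local optima of the objective. They are therefore compatible with a natural hope, that the problem becomes tractable once every suboptimal world can be improved by an arbitrarily small change.

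This paper refutes that hope. We call an instance *unimodal* if its objective has exactly one local optimum, counting non-strict ones. At zero cost and for every fixed discount factor, we prove three results.

1. The decision problem is ∃ℝ-complete on unimodal instances with one action whose feasible set is the convex hull of listed worlds (Theorem 1).
2. The value of unimodal instances with one action and rewards in $\{0,1\}$ is NP-hard to approximate, both additively and multiplicatively (Theorem 2).
3. The decision problem is NP-hard on unimodal mixtures of four worlds. Under the weaker promise that every local optimum is global, it is NP-hard for three worlds and polynomial for two (Theorem 3).

Each of these implies the hardness theorem of Silva et al. (2019), and the reductions are deterministic. They rest on a construction that removes all spurious local optima of a function while preserving its maximum exactly and keeping its domain a polytope. For Theorem 1 we also show how to isolate one maximizer of a polynomial without changing the answer to the underlying decision problem.

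## 2 Preliminaries

We first fix the model, and then collect two tools used in the reductions.

### Markov Decision Processes

An MDP $(\mathcal X,\mathcal A,P,r,\gamma,\mu_0)$ has finite state and action sets, a transition function $P$, rewards $r$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu_0$. The value of a stationary policy $\pi$ is the solution of
$$V^\pi_P=r^\pi+\gamma P^\pi V^\pi_P. \tag{1}$$
We write $J(P)=\max_\pi\mu_0V^\pi_P$. A deterministic policy attains this maximum, and linear programming computes it in polynomial time. All input numbers are rational and written in binary.

### Configurable MDPs

The feasible worlds are $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\Theta\subseteq[0,1]^d$ is a polytope given by inequalities and $\theta\mapsto P_\theta$ is affine. We write $J(\theta)$ for $J(P_\theta)$. If $\Theta$ is a simplex with $M$ vertices, then $\mathcal P$ consists of the mixtures of $M$ worlds. Silva et al. (2019) call this a *global parameterization*. Their objective also subtracts a cost $C(P)$, which is identically zero throughout this paper.

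**Problem 1.** *Given a configurable MDP and a rational $b$, decide whether $J^*:=\max_{\theta\in\Theta}J(\theta)$ is at least $b$.*

A point $\theta$ is a *local optimum* if $J(\theta)\ge J(\theta')$ for all $\theta'\in\Theta$ near $\theta$. The instance is *unimodal* if it has exactly one local optimum. Every superlevel set of a unimodal instance is connected, because each of its finitely many components contains a local optimum.

We may always add, for each $i$, an unreachable state with a transition of probability $\theta_i$. The parameterization is then injective, so local optimality in $\Theta$ and in $\mathcal P$ coincide.

### Programs as MDPs

A *program* over $\Theta$ is a sequence of functions $g_1,\dots,g_K$ of $\theta$. Each is one of the following:

- a rational constant;
- the sum or the maximum of two earlier functions;
- an earlier function times a rational affine function that is nonnegative on $\Theta$.

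The program computes $g_K$. Since the coordinates of $\theta$ are nonnegative, every polynomial of bounded degree has a program of polynomial size without maxima.

**Lemma 1.** *Given a program and $\gamma$, one can construct in polynomial time a configurable MDP with two actions and $J=g_K$ on $\Theta$. One action suffices if the program has no maxima.*

*Proof.* Choose an integer $\Lambda$ such that $\gamma\Lambda$ is at least 2 and at least the sum of the absolute coefficients of each affine multiplier. Create states $s_1,\dots,s_K$ and an absorbing sink with reward zero, and start at $s_K$.

If $g_i$ is a constant, $s_i$ pays $\Lambda^{K-i}g_i$ and moves to the sink. All other rewards are zero. If $g_i=\ell g_j$ with $\ell$ affine, $s_i$ moves to $s_j$ with probability $\ell(\theta)\Lambda^{j-i}/\gamma$. A sum has one such transition, with $\ell=1$, for each operand. A maximum assigns these two transitions to different actions. Unused probability goes to the sink. By induction, the optimal value of $s_i$ is $\Lambda^{K-i}g_i(\theta)$. □

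### Real Algebra

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP.

We use quantifier elimination in the following form (Basu, Pollack, and Roy 2006, Theorem 14.16). Consider prenex formulas of length $L$ whose degrees and number of quantifier blocks are bounded by a fixed constant. There is a polynomial $B_0$ such that each is equivalent to a quantifier-free formula over integer polynomials, each of degree less than $D$ and with absolute coefficients summing to less than $2^D$. Here $D=2^B$ for any integer $B\ge B_0(L)$. Our reductions compute only $B$ and never perform the elimination.

**Lemma 2.** *Let $A\subseteq\mathbb R^n$ be defined by such a formula. Then the region*
$$S=\{\lambda:\ 0<\lambda_1\le2^{-D},\quad 0<\lambda_{j+1}\le\lambda_j^D\ \text{ for } j<n\}$$
*is contained in $A$ or disjoint from $A$. In particular, if $A\subseteq\mathbb R$ is finite, it is disjoint from $(0,2^{-D}]$.*

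*Proof.* It suffices to show that each nonzero polynomial in the quantifier-free formula has constant sign on $S$. Among its monomials, choose $\lambda^\alpha$ by minimizing $\alpha_n$, then $\alpha_{n-1}$, and so on. Let $\lambda^{\alpha'}$ be another monomial, and let $j$ be the last index at which the exponents differ.

If $j=1$, then $\lambda^{\alpha'}/\lambda^\alpha\le\lambda_1$. Otherwise the ratio is at most $\lambda_j\lambda_{j-1}^{-(D-1)}\le\lambda_{j-1}$. In both cases it is at most $2^{-D}$. The coefficient of $\lambda^\alpha$ therefore determines the sign. □

## 3 Hardness

We begin with the construction that makes an objective unimodal. We then apply it to exact and to approximate optimization.

### Removing Spurious Optima

The *join* of two polytopes $Q$ and $Q'$ is
$$Q*Q'=\{(X,Y,t)=((1-t)x,\ ty,\ t):\ x\in Q,\ y\in Q',\ t\in[0,1]\}.$$
It is a polytope, described by $0\le t\le 1$ and the inequalities of $Q$ and $Q'$ with right-hand sides multiplied by $1-t$ and $t$. The join of two simplices is a simplex. What matters for us is that a segment links every point of the face $t=0$ to every point of the face $t=1$.

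For an integer $k\ge1$, let
$$\beta(t)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}t^j(1-t)^{2k-1-j}.$$
This is the probability that a coin of bias $t$ shows $k$ heads before $k$ tails. It increases strictly from 0 to 1. Moreover, $t^k$ divides $\beta$ and $(1-t)^k$ divides $1-\beta$.

Given continuous functions $u$ on $Q$ and $v,\eta$ on $Q'$, define
$$F(X,Y,t)=(1-\beta)\,u(x)+\beta\,v(y)-(3\beta-\beta^2)\,\eta(y),\qquad\beta=\beta(t). \tag{2}$$
The right side does not depend on $y$ at $t=0$, nor on $x$ at $t=1$. Thus $F$ is well defined and continuous on the join. If $u,v,\eta$ are polynomials of degree at most $k$, the divisibility properties make $F$ a polynomial in $(X,Y,t)$ of degree at most $4k-2$.

**Lemma 3.** *Let $\rho>0$, and suppose that:*

1. *$u$ has a unique maximizer $x^*$, of value $u^*$, and all its other local maximizers have value less than $u^*-\rho$;*
2. *$v\le u^*$ and $\eta>0$ on $Q'$;*
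3. *some $y^\circ\in Q'$ satisfies $v(y^\circ)-3\eta(y^\circ)\ge u^*-\rho$.*

*Then $(x^*,0,0)$ is the only local maximizer of $F$, and $\max F=u^*$.*

*Proof.* Parameterize the segment from $(x,0,0)$ to $(0,y,1)$ by $\beta$. Along it,
$$\frac{dF}{d\beta}=v(y)-u(x)-(3-2\beta)\eta(y),\qquad\frac{d^2F}{d\beta^2}=2\eta(y)>0.$$
By strict convexity, no point with $0<t<1$ is a local maximizer.

For a point $(0,y,1)$, take the segment with $x=x^*$. The derivative at $\beta=1$ is $v(y)-u^*-\eta(y)<0$, so moving into the segment increases $F$.

Finally, let $(x,0,0)$ be a local maximizer. Then $x$ is a local maximizer of $u$. On the segment with $y=y^\circ$ the derivative at $\beta=0$ must be nonpositive. Hence $u(x)\ge u^*-\rho$, which forces $x=x^*$. As $F$ attains its maximum, it does so at this point. □

### Computational Complexity

Lemma 3 needs a unique maximizer and a penalty $\eta$ that can be smaller than the gap to the next local optimum. In an ∃ℝ-hard instance the maximizers may form a continuum, and the gap may be too small to write down. We handle both issues with variables that take very small values.

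For $w\in\mathbb R^m_{\ge0}$, put $w_0=1/10$ and
$$E_m(w)=100\sum_{i=1}^m(w_i-w_{i-1}^2)^2.$$
The only zero of $E_m$ is $a=(a_1,\dots,a_m)$, where $a_i=10^{-2^i}$.

**Lemma 4.** *$E_m$ is strictly convex on $[0,1/10]^m$. Let $\phi(\omega)$ be either $\omega^4-\omega^2$ or $c\omega^2$ with $0\le c\le2$. Then $E_m(w)+\phi(w_m)$ has a unique minimizer on $\mathbb R^m_{\ge0}$. It lies in $[0,1/10]^m$ and satisfies $a_m/2\le w_m\le2a_m$.*

*Proof.* Let $e_i=w_i-w_{i-1}^2$. Any point that is at least as good as $a$ has $E_m\le1/4$, and so $|e_i|\le1/20$. By induction it lies in the box $[0,1/10]^m$.

On the box, the second derivative of $E_m$ in a unit direction $\xi$, with $\xi_0=0$, is
$$200\sum_i(\xi_i-2w_{i-1}\xi_{i-1})^2-400\sum_ie_i\xi_{i-1}^2\ \ge\ 200\,(4/5)^2-40=88.$$
Since $\phi''\ge-2$, the minimizer exists and is unique.

Also on the box, $|w_i-a_i|\le|e_i|+|w_{i-1}-a_{i-1}|/5$, so $\|e\|\ge\frac45\|w-a\|$. At the minimizer, $\Delta=|w_m-a_m|$ therefore satisfies
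$$64\Delta^2\le E_m(w)\le\phi(a_m)-\phi(w_m)\le2\Delta(2a_m+\Delta).$$
This gives $\Delta\le a_m/15$. □

**Theorem 1.** *For every fixed rational $\gamma\in(0,1)$, Problem 1 is ∃ℝ-complete. It remains ∃ℝ-hard on unimodal instances with one action and a global parameterization.*

*Proof.* For membership, quantify existentially over $\theta$, $\pi$ and $V$, and impose (1) and $\mu_0V\ge b$.

For hardness we reduce from ETR-INV, which is ∃ℝ-complete (Abrahamsen, Adamaszek, and Miltzow 2022). It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

Write each variable as $(1+3\xi)/2$, and add a variable $\xi'$ with the equation $\xi+\xi'=1$. Clear denominators and sum the squared residuals. This gives an integer polynomial $p\ge0$ of degree at most 4, in $n$ variables, that has a nonnegative zero exactly when the system is solvable. A nonnegative point with $p(x)\le p(0)$ has all coordinates at most $1+p(0)$. After replacing $p(x)$ by $p((1+p(0))x)$, all such points lie in $[0,1]^n$.

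**Step 1: a perturbation with a unique minimizer.** For $\lambda\ge0$ let
$$\Phi(\lambda)=\min_{x\ge0}\Big[p(x)+\sum_{j=1}^n\lambda_j(1+x_j)\Big]. \tag{3}$$
Comparison with $x=0$ shows that all minimizers lie in $[0,1]^n$. The function $\Phi$ is concave and semialgebraic. Each minimizer $x$ gives a supergradient $\mathbf 1+x$. So wherever $\Phi$ is differentiable, the minimizer is unique and $1\le\partial_j\Phi\le2$.

Let $A_0$ be the set of positive $\lambda$ such that $\Phi$ is differentiable near $\lambda$ and $\nabla\Phi$ is differentiable at $\lambda$. For $1\le j\le n$, let $A_j\subseteq A_0$ be the subset on which
$$\lambda_j\,|\partial_{jj}\Phi(\lambda)|\le\frac1{2n}. \tag{4}$$
By the $\varepsilon$–$\delta$ definition of a derivative, these sets have formulas of polynomial length, bounded degree and boundedly many quantifier blocks. So does the singleton $\{\min_{x\ge0}p\}$. Choose a polynomially bounded $B$ such that Lemma 2 applies to all of them with $D=2^B\ge n$.

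A semialgebraic function is twice continuously differentiable outside a nowhere dense set. Since $S$ has nonempty interior, it meets $A_0$, and Lemma 2 gives $S\subseteq A_0$.

For each $j$, the region $S$ contains a segment on which only $\lambda_j$ varies, by a factor of $e^{3n}$. Along it $\partial_j\Phi$ changes by at most 1. The mean value theorem in the variable $\log\lambda_j$ gives a point with $\lambda_j|\partial_{jj}\Phi|\le1/(3n)$. Thus $S$ meets $A_j$, and (4) holds on all of $S$.

**Step 2: generating the perturbation.** For $0\le j\le n$, let $m_j=(j+1)(B+2)$ and $\sigma_j=a_{m_j}$. Then $\sigma_0=10^{-4D}$ and $\sigma_{j+1}=\sigma_j^{4D}$. Introduce nonnegative vectors $w^j$ of length $m_j$, and write $\omega_j$ for the last coordinate of $w^j$. Define the quartic polynomial
$$f=p(x)+\sum_{j=1}^n\big[E_{m_j}(w^j)+\omega_j^2(1+x_j)\big]+\big[E_{m_0}(w^0)+\omega_0^4-\omega_0^2\big].$$
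We claim that $f$ has a unique minimizer on the nonnegative orthant.

For fixed $w$, every optimal $x$ lies in $[0,1]^n$. For such an $x$, Lemma 4 puts every optimal $w^j$ in $[0,1/10]^{m_j}$, with
$$\omega=(\omega_1,\dots,\omega_n)\in I:=\prod_{j=1}^n[\sigma_j/2,\,2\sigma_j].$$
Hence minimizers exist, and all of them satisfy these constraints. The block $w^0$ is separate from the rest and is unique by Lemma 4.

For $\omega\in I$ we have $\sigma_j^4\le\omega_j^2\le\sigma_j$, so $(\omega_1^2,\dots,\omega_n^2)\in S$. Put $W(\omega)=\Phi(\omega_1^2,\dots,\omega_n^2)$. Concavity of $\Phi$ gives $|\partial_{ij}\Phi|^2\le|\partial_{ii}\Phi|\,|\partial_{jj}\Phi|$. By (4), for every vector $\xi$ and every $\omega\in I$,
$$\xi^\top\nabla^2W\,\xi=2\sum_j\xi_j^2\,\partial_j\Phi+4\sum_{i,j}\xi_i\xi_j\omega_i\omega_j\,\partial_{ij}\Phi\ \ge\ 2\|\xi\|^2-\frac2n\Big(\sum_j|\xi_j|\Big)^2\ \ge\ 0.$$
So $W$ is convex on $I$.

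At a minimizer of $f$, the tuple $(w^1,\dots,w^n)$ minimizes $W(\omega)+\sum_{j\ge1}E_{m_j}(w^j)$. This function is strictly convex on the convex set described by the constraints above, so the tuple is unique. Step 1 then shows that $x$ is unique, which proves the claim.

**Step 3: the sign of the minimum.** We show that the system is solvable if and only if $\min f\le0$. By Lemma 4 and evaluation at $w^0=a$, the minimum of the last bracket of $f$ lies in $[-4\sigma_0^2,-\sigma_0^2/2]$.

($\Rightarrow$) Take a nonnegative zero of $p$ and the zero of each $E_{m_j}$, $j\ge1$. This gives $\min f\le2n\sigma_1^2-\sigma_0^2/2<0$.

($\Leftarrow$) If the system is unsolvable, then $\min_{x\ge0}p$ is positive, and it exceeds $2^{-D}$ by Lemma 2. Hence $\min f\ge2^{-D}-4\sigma_0^2>0$.

**Step 4: removing the other local optima.** Let $N$ be the number of variables of $f$. On the simplex $Q=\{z\ge0:\sum_iz_i\le1\}$, put $u(z)=-f(2Nz)$. It has a unique maximizer $z^*$, with $\sum_iz_i^*\le1/2$ and $u^*=-\min f$.

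Consider the set of numbers $u^*-u(z)$, where $z$ ranges over the local maximizers of $u$. It is countable, because each locally maximal value is the maximum of $u$ over the intersection of $Q$ with a rational ball. It is also semialgebraic, and hence finite. Its defining formula has polynomial length, bounded degree and boundedly many quantifier blocks. By Lemma 2, its nonzero elements exceed $\rho=2^{-2^m}$ for a polynomially bounded $m$. Now set
$$Q'=\Big\{(z,w)\in\mathbb R^{N+m}_{\ge0}:\ \sum_iz_i+\sum_iw_i\le1\Big\},\qquad v(z,w)=u(z),\qquad\eta(z,w)=E_m(w)+w_m^2.$$
Then $v\le u^*$ and $\eta>0$ on $Q'$. The point $y^\circ=(z^*,a)$ belongs to $Q'$, and $3\eta(y^\circ)=3a_m^2\le\rho$.

Lemma 3 with $k=4$ gives a polynomial $F$ of degree at most 14 on the simplex $Q*Q'$. It has exactly one local maximizer, and $\max F=-\min f$. The numbers $\rho$ and $\sigma_j$ do not occur among its coefficients, and $F$ is computable in polynomial time. Lemma 1 realizes it with one action. Taking $b=0$ completes the reduction. □

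The constructed instances never have $J^*=0$, so the theorem also holds for the strict test $J^*>b$.

### Practical Complexity

Theorem 1 depends on very small differences in value. We next show that unimodality also fails to help a planner who wants only a rough estimate.

**Theorem 2.** *Consider unimodal instances with one action and rewards in $\{0,1\}$. For every fixed rational $\gamma\in(0,1)$, it is NP-hard to approximate $J^*$ within some additive constant $c_\gamma>0$, and also within a factor of $2^{|\mathcal X|^{1/3}}$. Moreover, for every $\varepsilon\in(0,1/2)$ and every fixed $\gamma$ close enough to 1, it is NP-hard to distinguish $(1-\gamma)J^*\ge1-\varepsilon$ from $(1-\gamma)J^*\le\varepsilon$.*

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a fraction $0.89$ of the clauses (Håstad 2001). Take such a formula, with $n$ variables and $m$ clauses. Let $R\ge20$ be an integer, and put $\alpha=2^{-R}/(100mR)$.

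For $x\in Q=[0,1]^n$, let $s(x)$ be the expected fraction of satisfied clauses when variable $i$ is true with probability $x_i$, independently of the others. Define
$$u_0(x)=(1-\alpha)s(x)+\alpha\sum_{i=1}^n2^{-i}x_i,\qquad u=u_0^R.$$
The values of $u_0$ at distinct vertices differ by at least $\alpha2^{-n}$. A multilinear function with a local maximum in the relative interior of a face is constant on that face, so all local maximizers of $u_0$ are vertices. The function $u$ has the same local maximizers, and their values differ by at least $(\alpha2^{-n})^R$.

Apply Lemma 3 with $Q'=Q$, $v=u$, $k=3R$, $\rho=(\alpha2^{-n})^R/2$ and the constant $\eta=\rho/3$. The resulting $F$ has one local maximizer, of value $u^*$. We realize an increasing affine function of $F$ as an acceptance probability.

First, $u(x)$ is the acceptance probability of a test with $R$ independent rounds, all of which must succeed. A round selects each clause with probability $(1-\alpha)/m$ and variable $i$ with probability $\alpha2^{-i}$, and otherwise fails. It then checks that the selected clause or variable is true, using one coin of bias $x_i$ for each variable $i$ involved. We add ignored tosses so that every run makes exactly $k$ tosses.

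Now run two copies of this test in a race. When the first copy needs coin $i$ and the second needs coin $j$, draw one of four outcomes with probabilities
$$X_i,\qquad1-t-X_i,\qquad Y_j,\qquad t-Y_j.$$
The first two outcomes give heads or tails to the first copy, and the last two do so for the second copy. The copy that completes $k$ tosses first supplies the verdict. Each draw goes to the second copy with probability $t$, independently of the past. Given these allocations, the two copies see coins of biases $x$ and $y$. The race therefore accepts with probability $(1-\beta)u(x)+\beta u(y)$.

A majority vote over $2k-1$ coins of bias $1-t$ accepts with probability $1-\beta$. Requiring two such votes gives $(1-\beta)^2$. Select the race, one vote, or two votes with probabilities proportional to $1,\eta,\eta$. Since $(1-\beta)+(1-\beta)^2=2-(3\beta-\beta^2)$, the overall acceptance probability is
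$$A=\frac{F+2\eta}{1+2\eta}.$$

This procedure is a Markov chain with $O(R^2(m+n)^2)$ states, and its transition probabilities are affine on $Q*Q$. Pad it so that it enters an absorbing accepting or rejecting state at time exactly $12R$. Give reward 1 to the accepting state only. Then $(1-\gamma)J=\gamma^{12R}A$, so the instance is unimodal.

Let $\delta=2(0.9)^R$. If the formula is satisfiable, $\max A\ge u^*\ge(1-\alpha)^R\ge1-\delta$. In the other case, $\max A\le0.9^R+2\eta\le\delta$. The three claims follow from three choices of $R$:

- For $R=20$ we have $\delta<1/4$, which leaves an additive gap of at least $\gamma^{240}/2$.
- For $R=(m+n)^3$ we have $|\mathcal X|^{1/3}=o(R)$, so $(1-\delta)/\delta$ eventually exceeds every fixed power of $2^{|\mathcal X|^{1/3}}$.
- Given $\varepsilon$, fix $R$ with $\delta\le\varepsilon/2$, and take any $\gamma$ with $\gamma^{12R}\ge1-\varepsilon/2$. □

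## 4 Consequences for Gradient-Based Methods

Hardness of global optimization is a common reason to settle for a local optimum. The preceding construction shows that this goal is hard as well.

**Corollary 1.** *It is NP-hard to find a point at $\ell_\infty$ distance less than $1/2$ from a local optimum, even on unimodal instances with one action.*

*Proof.* In the proof of Theorem 2, the only local optimum is $(x^*,0,0)$, where $x^*$ is a Boolean assignment satisfying the largest number of clauses. Rounding recovers it. □

Unimodality does not exclude saddle points. For an instance with one action, call $\theta$ *stationary* if $\nabla J(\theta)\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. Near $t=0$, equation (2) reads $F=u(X/(1-t))+O(t^k)$. In our instances, each spurious local maximizer of $u$ thus remains stationary. Better worlds exist arbitrarily close to it, but the gradient does not reveal them.

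The next observation shows that suboptimal stationary points cannot be removed from Theorem 1 without a collapse of complexity classes.

**Proposition 1.** *If Problem 1 is ∃ℝ-hard on one-action instances in which every stationary point is globally optimal, then ∃ℝ is closed under complement.*

*Proof.* On these instances, $J^*<b$ holds exactly when some stationary point has value less than $b$. The gradient is $\partial_iJ=\gamma\mu\,(\partial_iP_\theta)V$, where $\mu=\mu_0+\gamma\mu P_\theta$ and $V=r+\gamma P_\theta V$ (Silva et al. 2019). Stationarity on a polytope is equivalent to the existence of Karush–Kuhn–Tucker multipliers. Hence $J^*<b$ is expressed by an existential sentence of polynomial length. □

## 5 Analysis of Small Parameterizations

The instances above use many parameters, whereas applications often mix only a few worlds. We now show that a second action makes a constant number of worlds sufficient for hardness.

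### Encoding Assignments in One Number

Take a CNF formula with $n$ variables and $m$ nonempty clauses. Let $T=2^n$, and identify assignments with the integers $0,\dots,T-1$ through their binary digits. Let $Z_C$ be the set of assignments that satisfy clause $C$. For $y\in[0,1]$ define
$$\Psi(y)=\sum_C\operatorname{dist}(Ty,Z_C)^2.$$
A satisfying assignment $z$ gives $\Psi(z/T)=0$. Conversely, if $\Psi(y)<1/4$, then every $Z_C$ contains the integer $z$ nearest to $Ty$. In that case
$$z\text{ satisfies the formula}\quad\text{and}\quad\Psi(y)=m(Ty-z)^2. \tag{5}$$

**Lemma 5.** *On the triangle $0\le Y\le t\le1$, the function $-t^2\Psi(Y/t)$, extended by zero at the origin, has a program that can be constructed in polynomial time.*

*Proof.* For a finite set $Z$, let $q_Z(s)=s^2-\operatorname{dist}(s,Z)^2$. The assignments satisfying one literal form a set $Z=\{c\pm h_1\pm\dots\pm h_l\}$, where $h_1>\dots>h_l$ are powers of two and $l=n-1$. Put $H_i=\sum_{j>i}h_j$, so that $H_i\le h_i$ for $i\ge1$.

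Define $d_0=s-c$ and $d_i=|d_{i-1}|-h_i$. The set $\{\pm h_i\pm\dots\pm h_l\}$ consists of the nonnegative numbers $h_i\pm h_{i+1}\pm\dots\pm h_l$ and their negatives. Induction therefore gives $\operatorname{dist}(s,Z)=|d_l|$.

Let $G_i(\nu)=s^2-d_i^2+2\nu d_i$. Then $G_0(\nu)$ is affine in $s$, and $G_l(0)=q_Z(s)$. For $|\nu|\le H_i$, expanding the square gives
$$G_i(\nu)=\max\{G_{i-1}(h_i+\nu),\ G_{i-1}(-h_i-\nu)\}-h_i^2-2\nu h_i.$$
The function $G_{i-1}$ is affine in its argument, and $0\le h_i+\nu\le H_{i-1}$. So both terms in the maximum are fixed convex combinations of $G_{i-1}(\pm H_{i-1})$. Keeping only the two functions $G_i(\pm H_i)$ at each level computes $q_Z$ in $O(n)$ operations.

The function $q_{Z_C}$ is the maximum of these functions over the literals of $C$. Thus $g(y)=\sum_Cq_{Z_C}(Ty)$ is built from affine inputs by sums, maxima and multiplication by nonnegative constants. Replacing every input $c_1y+c_0$, including the constant ones, by $c_1Y+c_0t$ yields a program for $tg(Y/t)$. Finally,
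$$-t^2\Psi(Y/t)=t\cdot tg(Y/t)-mT^2Y^2.\qquad\square$$

### Two, Three and Four Worlds

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$, and consider Problem 1 for mixtures of $M$ worlds.*

1. *For $M=4$ it is NP-hard on unimodal instances with two actions.*
2. *For $M=3$ it is NP-hard on instances with two actions in which every local optimum is global. Unless $\mathrm{NP}=\mathrm{RP}$, it has no polynomial-time algorithm even on unimodal instances.*
3. *For $M=2$ it is solvable in polynomial time on instances in which every local optimum is global.*

*Proof.* **Four worlds.** On $Q=[0,1]$, let $u(y)=y/(8m)-\Psi(y)$. By (5), $u^*\ge0$ if the formula is satisfiable, and $u^*\le-1/8$ otherwise.

Put $s=Ty$ and $\alpha=1/(8mT)$. Then $u$ is the maximum, over all choices $z_C\in Z_C$, of the concave quadratics $\alpha s-\sum_C(s-z_C)^2$. A local maximizer of $u$ must maximize any quadratic that is active there. Its position and value are therefore
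$$s=c+\frac{\alpha}{2m}\qquad\text{and}\qquad\Big(mc^2-\sum_Cz_C^2\Big)+\alpha c+\frac{\alpha^2}{4m},\qquad\text{where }c=\frac1m\sum_Cz_C.$$
Both $c$ and the term in parentheses are multiples of $1/m$, and $0\le\alpha c\le1/(8m)$. Distinct local maximizers have distinct $c$, so their values differ by at least $\alpha/m$.

Apply Lemma 3 with $Q'=Q$, $v=u$, $\rho=\alpha/(2m)$, $\eta=\rho/3$ and $k=2$. The join is a tetrahedron, and
$$F=(1+2t)\,(1-t)^2u(x)+(3-2t)\,t^2u(y)-\eta(3\beta-\beta^2).$$
Lemma 5, applied to $(Y,t)$ and to $(X,1-t)$, gives a program for $F$. Lemma 1 turns it into a unimodal instance with $J^*=u^*$, and we take $b=0$.

**Three worlds.** On the triangle $0\le Y\le t\le1$, realize $J=t^2(1/8-\Psi(Y/t))$ and take $b=1/8$. A point of negative value is improved by moving toward the origin. If the formula is unsatisfiable, every point other than the origin has negative value, so the origin is the only local optimum.

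Suppose the formula is satisfiable. The origin is then improved along the ray of any satisfying assignment. At any other local optimum, $y=Y/t$ is a local minimizer of $\Psi$ with $\Psi(y)\le1/8$. By (5), $Ty$ is a satisfying assignment. Along this ray $J=t^2/8$, so $t=1$. All local optima therefore have the maximal value $1/8$.

The instance is unimodal whenever the formula has at most one satisfying assignment. Deciding satisfiability under that promise in polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).

**Two worlds.** Here $\Theta=[0,1]$. On the grid of spacing $h=2^{-L}$, repeatedly compare the two middle points of the current range and keep the half containing the better one. After $O(L)$ evaluations of $J$, this gives a grid point $\theta$ that is at least as good as its neighbors.

The maximum of $J$ on $[\theta-h,\theta+h]\cap[0,1]$ is attained at distance less than $h$ from $\theta$. That point is a local optimum, and hence a global one. Since $J$ is Lipschitz with constant $2\|r\|_\infty/(1-\gamma)^2$, we can compute polynomially many bits of $J^*$ in polynomial time.

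This suffices for the exact test. Take a deterministic policy that is optimal in an optimal world. By Cramer's rule, its value minus $b$ is a ratio $p_1/p_2$ of integer polynomials in $\theta$ of polynomial degree and bit length, with $p_2\neq0$ on $[0,1]$. The maximum of this ratio is $J^*-b$. It is attained at 0, at 1, or at a root of $p_1'p_2-p_1p_2'$ when that polynomial is nonzero. By Liouville's inequality for algebraic numbers, the value of $p_1$ there is zero or at least $2^{-\mathrm{poly}}$ in absolute value. Since $|p_2|\le2^{\mathrm{poly}}$, the same holds for $J^*-b$. □

## 6 Related Work

The closest hardness results concern Markov models with coupled transition probabilities. Besides the theorem of Silva et al. (2019), they include hardness of non-rectangular robust policy evaluation and of its approximation (Wiesemann, Kuhn, and Rustem 2013). Suilen and Pérez (2026) show that the evaluation problem is complete for the complement of ∃ℝ. Junges et al. (2021), extending Chonev (2019), prove ∃ℝ-completeness for parametric Markov chains. The encoding of polynomials by chains in Lemma 1 comes from that line of work. Thus ∃ℝ-completeness and inapproximability were known for unrestricted instances. Our contribution is that both hold for unimodal ones.

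Murty and Kabadi (1987) showed that testing local optimality is hard. Ahmadi and Zhang (2022) showed that finding a point near a local minimizer of a quadratic over a polytope is NP-hard. Analogous results exist for bilevel linear programs (Prokopyev and Ralphs 2024) and variational quantum algorithms (Koh et al. 2026). The idea of hiding a hard problem among the directions at a degenerate point is due to this literature, and our three-world instance uses it directly. Lemma 3 places such a point at every spurious optimum simultaneously, which is what makes the local optimum unique on both positive and negative instances.

Auxiliary variables have also been used to remove bad local minima in learning (Liang et al. 2018). Those constructions move the bad minima to infinity (Sohl-Dickstein and Kawaguchi 2019), which a compact set of worlds does not allow.

Several of our other ingredients have precedents. The polynomial $E_m$ is a variant of the repeated-squaring penalty of Schaefer and Štefankovič (2024). Replacing generic parameters by numbers of widely separated magnitudes is a standard device in real complexity (Koiran 1999). In our setting those numbers are themselves optimization variables, so Step 2 of Theorem 1 needs an additional convexity argument. The folding in Lemma 5 is related to Yarotsky's (2017) approximation of the square function. NP-hardness with one scalar parameter is known for bilevel and parametric linear programs (Sugishita and Carvalho 2025; Boveroux et al. 2026). The former paper also finds a local optimum in polynomial time in that setting, as we do for two worlds.

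## 7 Conclusion

We strengthened the NP-hardness theorem for configurable MDPs by showing that hardness does not depend on spurious local optima. With zero cost, a convex feasible set and exactly one local optimum, the problem remains ∃ℝ-complete and NP-hard to approximate. When all local optima are global, the boundary of tractability lies between two and three worlds.

Two questions remain open. For three worlds, our hardness result with a unique local optimum uses a randomized reduction, and we do not know a deterministic one. We also do not know whether Theorems 1 and 2 hold when $\Theta$ must be a box.
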